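# A Short Proof of the Cyclic Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the ancestral Cyclic Equivalence Theorem of Claassen and Mooij, which determines when two directed graphs, with or without cycles, have the same *d*-separations. Their proof is a reduction to Richardson's original characterization. Ours starts from the definition of *d*-separation and treats the cyclic ancestral graph as a chain graph. The main work is then done by two shortest-path arguments. Richardson's theorem and the correctness of the Graph-to-CPAG algorithm follow as well.

## 1 Introduction

Conditional independences can reveal a causal graph only up to Markov equivalence. Any method that learns from them therefore depends on knowing which graphs are equivalent. For acyclic graphs the answer is brief: those with the same skeleton and *v*-structures (Verma and Pearl, 1990). Frydenberg (1990) found a similar answer for chain graphs, with *complexes* taking the place of *v*-structures.

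Feedback makes the question harder. Spirtes (1995) showed that *d*-separation remains valid for linear models with cycles, and Richardson (1996, 1997) characterized the resulting equivalence classes in his Cyclic Equivalence Theorem (CET). That theorem has six conditions, some of them nonlocal, and the article establishing it runs to more than fifty pages.

Much later, Claassen and Mooij (2023) introduced the cyclic maximal ancestral graph (CMAG), reduced the six conditions to four, and obtained a faster equivalence test. They prove their version by matching its conditions with Richardson's, so a complete proof still includes all of his. More recently, Meek and Sadeghi (2026) characterized equivalence for the large class of separable mixed graphs. These are all equivalent to acyclic graphs, however, which cyclic directed graphs in general are not.

In this article we prove the theorem of Claassen and Mooij directly, in full generality, and without assuming any earlier result. The collider patterns in their theorem are exactly Frydenberg's complexes, so we can follow the classical approach to chain graphs and compare moral graphs. What cycles add is the need to control the descendants of a complex, and a single lemma takes care of that.

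Section 2 recalls the definitions and the theorem, section 3 sets out the argument, and section 4 applies it to the equivalence test. Complete proofs are in the supplement that follows the references.

## 2 Cyclic Directed Graphs

We first fix notation, and then recall the CMAG and the statement to be proved.

### 2.1 Graph notations and terminology

Let $\mathcal G$ be a directed graph over a finite set of nodes $\mathbf V$. Cycles are allowed, including two-cycles. Self-loops affect neither paths nor ancestry, so we leave them out. We write $ch$, $an$ and $de$ for children, ancestors and descendants in $\mathcal G$, where each node is its own ancestor and descendant. A set $\mathbf R$ is **closed** if $de(\mathbf R)=\mathbf R$. All sets of the form $de(\mathbf S)$ or $\mathbf V\setminus an(\mathbf S)$ are closed.

A *walk* is a sequence of nodes with a specified edge between each consecutive pair. A *path* is a walk without repeated nodes. A visit to $B$ of the form $\to B\leftarrow$ is a *collider*.

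Let $X\neq Y$ and $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$. Then $X$ and $Y$ are *d-connected* given $\mathbf Z$ if some path between them has all its colliders in $an(\mathbf Z)$ and all its other nodes outside $\mathbf Z$. Otherwise $\mathbf Z$ is a **separator** of $X$ and $Y$. As *d*-separation of sets is defined pair by pair, two graphs over $\mathbf V$ are **Markov equivalent** iff every pair of nodes has the same separators in both. When comparing $\mathcal G_1$ and $\mathcal G_2$, we indicate the graph by a subscript.

### 2.2 Features of the CMAG

The two definitions below are those of Claassen and Mooij (2023).

**Definition 1.** The **CMAG** $\mathcal M$ of $\mathcal G$ has an edge between distinct nodes $X$ and $Y$ iff they have no separator. This edge has a tail at $X$ if $X\in an(Y)$, and an arrowhead at $X$ otherwise.

From now on *adjacent* and *skeleton* always refer to $\mathcal M$, and the edges of $\mathcal G$ are called *arcs*. A path in $\mathcal M$ is **uncovered** if no two nonconsecutive nodes on it are adjacent. It is **ancestral** if each edge has a tail at its earlier node. Every directed path of $\mathcal G$ gives an ancestral path of $\mathcal M$, and every tail stands for a directed path. Ancestry in $\mathcal M$ is therefore the same as ancestry in $\mathcal G$.

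**Definition 2.** An uncovered path $A\to B\leftarrow C$ in $\mathcal M$ is a **v-structure** if $B$ is a descendant of a common child of $A$ and $C$ in $\mathcal G$, and a **virtual v-structure** otherwise. A quadruple of distinct nodes $\langle A,B,B',C\rangle$ is a **u-structure** if $\mathcal M$ has an uncovered path $A\to B-\cdots-B'\leftarrow C$. A triple $\langle A,B,C\rangle$ is a **virtual collider triple** if it is a virtual *v*-structure, or if $\langle A,B,B',C\rangle$ or $\langle A,B',B,C\rangle$ is a *u*-structure for some $B'$.

### 2.3 The Cyclic Equivalence Theorem

We use the corrected statement, from the revised version of their article.

**Theorem 1** (Claassen and Mooij, 2023). *Directed graphs $\mathcal G_1$ and $\mathcal G_2$ over $\mathbf V$ are Markov equivalent iff their CMAGs $\mathcal M_1$ and $\mathcal M_2$ agree on*

- *(i) the skeleton,*
- *(ii) the v-structures,*
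- *(iii) the virtual collider triples,*
- *(iv) whether $B$ is an ancestor of $D$, for every virtual collider triple $\langle A,B,C\rangle$ and virtual v-structure $\langle A,D,C\rangle$.*

## 3 A chain graph perspective on the CET

Two ingredients recur in Definition 2: the descendants of common children, and uncovered paths with arrows pointing in at both ends. We take each in turn, and then combine them.

### 3.1 Introducing shadows

**Definition 3.** The **shadow** of distinct nodes $A$ and $C$ is the closed set
$$sh(A,C)=de\big(ch(A)\cap ch(C)\big).$$
For $\mathbf S\subseteq \mathbf V$, the **moral graph** $\mathcal H(\mathbf S)$ is the undirected graph over $an(\mathbf S)$ that joins $A$ and $C$ iff there is an arc between them or $sh(A,C)$ meets $\mathbf S$.

This is the usual moral graph, since $sh(A,C)$ meets $\mathbf S$ exactly when $A$ and $C$ have a common child in $an(\mathbf S)$. The criterion of Lauritzen et al. (1990) is known to hold for cyclic graphs too (Spirtes, 1995):

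**Lemma 1.** *$X$ and $Y$ are d-connected given $\mathbf Z$ iff some path between them in $\mathcal H(\{X,Y\}\cup\mathbf Z)$ avoids $\mathbf Z$.*

It gives a canonical choice of separator, of the kind used by Richardson (1997):

**Lemma 2.** *Let $A\ne C$ and $\mathbf W\subseteq\mathbf V\setminus\{A,C\}$. If there is an arc between $A$ and $C$, or $sh(A,C)$ meets $\{A,C\}\cup\mathbf W$, then no separator of $A$ and $C$ contains $\mathbf W$. Otherwise $an(\{A,C\}\cup\mathbf W)\setminus\{A,C\}$ is a separator.*

Taking $\mathbf W$ to be empty, and then a single node, gives the first two facts below. The third follows from the first and Definition 3.

- **(F1)** $A$ and $C$ are adjacent iff there is an arc between them or $sh(A,C)$ meets $\{A,C\}$. In either case one is an ancestor of the other, so no edge of $\mathcal M$ has two arrowheads.
- **(F2)** If $A$ and $C$ are nonadjacent, then $sh(A,C)$ consists of the nodes other than $A$ and $C$ that lie in none of their separators.
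- **(F3)** The edges of $\mathcal H(\mathbf S)$ are those of the skeleton within $an(\mathbf S)$, together with one **extra edge** for each nonadjacent pair whose shadow meets $\mathbf S$. Such a pair automatically lies in $an(\mathbf S)$.

### 3.2 Complexes

By (F1), the CMAG is a chain graph, whose undirected components are the strongly connected components of $\mathcal G$. The next notion is the 'minimal complex' of Frydenberg (1990).

**Definition 4.** A **complex** is an uncovered path
$$A\to B_1-\cdots-B_k\leftarrow C,\qquad k\ge1,$$
in $\mathcal M$. Its **ends** are $A$ and $C$, and its **core** is $\{B_1,\dots,B_k\}$. A path *contains* a complex if it has one as a subpath.

All core nodes have the same descendants, and neither end is among them. For $k=1$ a complex is a *v*-structure if $B_1\in sh(A,C)$, and a virtual *v*-structure otherwise. For $k\geq2$ it gives a *u*-structure. So $\langle A,B,C\rangle$ is a *v*-structure or a virtual collider triple iff $B$ is the first or last core node of a complex with ends $A$ and $C$.

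Two simple observations let us find and compare complexes.

**Lemma 3.** *Let $\pi$ be an uncovered path in $\mathcal M$.*

- *(a) If $\pi$ has the form $X\to\cdots\leftarrow Y$, then it contains a complex.*
- *(b) If a closed set $\mathbf R$ meets $\pi$ but contains neither endpoint, then $\pi$ contains a complex with core in $\mathbf R$.*

**Lemma 4.** *If $\mathcal M_1$ and $\mathcal M_2$ have the same skeleton, and every complex of either contains a complex of the other, then they have the same complexes.*

The key step says that a path descending from a complex in one graph can leave a closed set of the other graph only in one way.

**Lemma 5 (exit lemma).** *Let $\mathcal M_1$ and $\mathcal M_2$ have the same skeleton and complexes, and let $B$ be a core node of a complex with ends $A$ and $C$. Let $\mathbf R$ be closed in $\mathcal G_2$, with $B\in\mathbf R$ and $A,C\notin\mathbf R$. If $D$ is the first node outside $\mathbf R$ on an ancestral path from $B$ in $\mathcal M_1$, then $A\to D\leftarrow C$ is a complex in both CMAGs.*

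The closest earlier argument is in Lemmas 7–9 of the revised supplement of Claassen and Mooij (2023), which they relate to earlier work by Richardson. There too, reversing an edge on an uncovered ancestral path is shown to create a forbidden collider pattern. They use this idea to analyse their algorithm once the CET is available. Here it serves to prove the CET itself.

### 3.3 A new route to the CET

We link the two sides of Theorem 1 through a third description of the equivalence class.

**Proposition 1.** *Markov equivalence of $\mathcal G_1$ and $\mathcal G_2$, and agreement on rules (i)–(iv), are each equivalent to the conjunction of the following conditions:*

- ***(P1)*** *$\mathcal M_1$ and $\mathcal M_2$ have the same skeleton and the same complexes;*
- ***(P2)*** *every nonadjacent pair $A,C$ has the same shadow $sh(A,C)$ in both graphs;*
- ***(P3)*** *every core node $B$ of a complex with ends $A$ and $C$ satisfies*
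$$de_1(B)\cup sh(A,C)=de_2(B)\cup sh(A,C).$$

Theorem 1 is an immediate consequence. One part of the proposition, that (i)–(iii) imply (P2), is essentially Lemma 8 of Claassen and Mooij (2023), and we reprove it.

The union in (P3) has a simple meaning. A set $\mathbf S$ can connect the ends of a complex in $\mathcal H(\mathbf S)$ in two ways. If it meets $de(B)$, the whole complex is present. If it meets the shadow, an extra edge bypasses the complex. Descendants of $B$ therefore matter only outside the shadow. Rule (iv) checks just those that form a virtual *v*-structure, and the exit lemma shows that this is enough.

Richardson's original CET follows as well. His unshielded nonconductors are the complexes with one core node, and they are perfect iff that node lies in the shadow. The remaining unshielded triples are his unshielded conductors. His mutually exclusive conductors on an uncovered itinerary are the first and last three nodes of a longer complex, and his two ancestral conditions are the two cases of rule (iv). His conditions thus follow from (P1)–(P3), and they imply (i)–(iv).

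## 4 Establishing Markov equivalence

Claassen and Mooij (2023) test equivalence by comparing cyclic partial ancestral graphs (CPAGs). Their Graph-to-CPAG algorithm first computes $\mathcal M$. It then builds its output $\mathcal P$ from the skeleton, with all edges initially unoriented, as follows.

*Part 1.* Copy from $\mathcal M$ the first and last edge of every complex, and underline the virtual *v*-structures.

*Part 2.* For every virtual *v*-structure $\langle A,D,C\rangle$ and every unoriented edge between $D$ and a node $W$, copy that edge from $\mathcal M$ if either of these holds:

- (α) $\langle A,W,C\rangle$ is a virtual collider triple;
- (β) $W\notin sh(A,C)$, and for some virtual collider triple $\langle A,B,C\rangle$ with $B\notin an(D)$, there is an uncovered path in $\mathcal M$ consisting of an ancestral path from $B$ to $W$ followed by $W\leftarrow D$.

In their wording, the first requirement of (β) is that $W$ does not descend from the middle node of a *v*-structure with ends $A$ and $C$. This is the same condition, because those middle nodes lie in the shadow and include all common children.

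**Theorem 2** (Claassen and Mooij, 2023). *$\mathcal G_1$ and $\mathcal G_2$ are Markov equivalent iff $\mathcal P_1=\mathcal P_2$.*

With (P3) and the exit lemma in hand, this needs only one further short lemma.

## 5 Discussion

The proof shows how the CET relates to Frydenberg's theorem. Condition (P1) is his criterion, applied to the CMAG. Conditions (P2) and (P3) record what feedback adds, and both follow from rules (i)–(iv) by the exit lemma, with two choices of closed set. Unshielded colliders and *u*-structures are handled together, and *d*-connecting paths are never needed after Lemma 1.

The argument does not cover latent confounders. Lemma 3 relies on the absence of bidirected edges, so an extension would need a wider notion of complex. Finding the corresponding exit lemma seems a natural next step.

---

# Supplement

## A Proof details

We begin with the five lemmas, numbered as in the main article. The first is standard, and is proved only to keep the account self-contained.

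**Proof of Lemma 1.** Put $\mathbf S=\{X,Y\}\cup\mathbf Z$. Every node of a *d*-connecting path is an ancestor of an endpoint or of a collider, and so lies in $an(\mathbf S)$. No two colliders are consecutive, so skipping them leaves a path in $\mathcal H(\mathbf S)$ that avoids $\mathbf Z$.

Conversely, call a walk from $X$ to $Y$ in $\mathcal G$ *admissible* if it stays in $an(\mathbf S)$ and visits $\mathbf Z$ only at colliders. A path in $\mathcal H(\mathbf S)$ that avoids $\mathbf Z$ yields such a walk: replace each edge by an arc, or by two arcs into a common child in $an(\mathbf S)$. Choose an admissible walk with the fewest colliders and, subject to that, the fewest arcs.

Suppose some collider $B$ is not in $an(\mathbf Z)$. Then there is a directed path that avoids $\mathbf Z$ from $B$ to an endpoint, say $X$. Replacing the walk up to this visit by the reverse of that path gives an admissible walk with fewer colliders, a contradiction.

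Suppose some node is visited twice, and cut out the part between the two visits. If the node is in $\mathbf Z$, then both visits were colliders, and so is the merged visit. The new walk is therefore admissible. If the merged visit is a collider, the old walk had a collider at or between the two visits. So the walk gets shorter without gaining colliders, again a contradiction. The chosen walk is thus a *d*-connecting path. ∎

**Proof of Lemma 2.** In the first case $A$ and $C$ are joined in $\mathcal H(\{A,C\}\cup\mathbf Z)$ for every $\mathbf Z\supseteq\mathbf W$. In the second case put $\mathbf Z=an(\{A,C\}\cup\mathbf W)\setminus\{A,C\}$. The graph $\mathcal H(\{A,C\}\cup\mathbf Z)=\mathcal H(\{A,C\}\cup\mathbf W)$ has no edge between $A$ and $C$, and all its other nodes lie in $\mathbf Z$. Lemma 1 gives both claims. ∎

**Proof of Lemma 3.** (a) Take the first edge $\leftarrow$ on $\pi$, and the last edge $\to$ before it. All edges between these two are undirected.

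(b) Take a maximal run of consecutive nodes of $\pi$ in $\mathbf R$, together with the node on either side. Since $\mathbf R$ is closed, this subpath has the form $X\to\cdots\leftarrow Y$. Apply (a). ∎

**Proof of Lemma 4.** A complex $\pi$ of one CMAG contains a complex $\pi'$ of the other, which in turn contains a complex $\pi''$ of the first. A proper subpath of a complex has at most one directed edge, and so is not a complex. Hence $\pi''=\pi'=\pi$. ∎

**Proof of Lemma 5.** Since $D\in de_1(B)$ and $A\notin de_1(B)$, the node $D$ is not an ancestor of $A$ in $\mathcal G_1$. In particular $D\neq A$.

Follow the complex from $A$ to $B$, and then the given path to $D$. In this sequence every node is a $\mathcal G_1$-ancestor of all later nodes. All but the first and last lie in $\mathbf R$, because the core is contained in $de_2(B)\subseteq\mathbf R$.

Let $\pi$ be a shortest subsequence from $A$ to $D$ whose consecutive nodes are adjacent. Then $\pi$ is an uncovered path, and it is ancestral in $\mathcal M_1$. So it contains no complex of $\mathcal M_1$, and hence none of $\mathcal M_2$. By Lemma 3(b) in $\mathcal M_2$, it does not meet $\mathbf R$. It is therefore a single edge, which is $A\to D$ in $\mathcal M_1$.

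In the same way $C\to D$ in $\mathcal M_1$. So $A\to D\leftarrow C$ is a complex of $\mathcal M_1$, and hence of $\mathcal M_2$. ∎

### A.1 Proof of Theorem 1

We prove the four implications that make up Proposition 1.

**1) Rules (i)–(iv) imply (P1)–(P3).**

*(P1).* Let $\pi$ be a complex $A\to B_1-\cdots-B_k\leftarrow C$ of $\mathcal M_1$. Each of $\langle A,B_1,C\rangle$ and $\langle A,B_k,C\rangle$ is a *v*-structure or a virtual collider triple in $\mathcal M_1$, and so also in $\mathcal M_2$. Hence neither $B_1$ nor $B_k$ is an ancestor of $A$ or $C$ in $\mathcal G_2$. In $\mathcal M_2$ the uncovered path $\pi$ thus has the form $A\to\cdots\leftarrow C$, and contains a complex by Lemma 3(a). Symmetry and Lemma 4 give (P1).

*(P2).* Let $A,C$ be nonadjacent, and let $B$ be a common child in $\mathcal G_1$. By (F1), $\langle A,B,C\rangle$ is a *v*-structure in $\mathcal M_1$, and so also in $\mathcal M_2$. The set $\mathbf R=sh_2(A,C)$ therefore contains $B$. It is closed in $\mathcal G_2$, and by (F1) it contains neither $A$ nor $C$.

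Suppose a directed path from $B$ in $\mathcal G_1$ leaves $\mathbf R$, first at $D$. By Lemma 5, $A\to D\leftarrow C$ is a complex. Since $D\in sh_1(A,C)$, it is a *v*-structure of $\mathcal M_1$, and then (ii) gives $D\in\mathbf R$, a contradiction. Hence $sh_1(A,C)\subseteq sh_2(A,C)$, and symmetry gives equality. Note that rule (iv) has not yet been used.

*(P3).* All core nodes have the same descendants, so we may take $B$ to be the first. If $\langle A,B,C\rangle$ is a *v*-structure, both sides of (P3) equal $sh(A,C)$. Otherwise it is a virtual collider triple. The set $\mathbf R=de_2(B)\cup sh(A,C)$ is closed in $\mathcal G_2$, and contains $B$ but neither $A$ nor $C$.

Suppose a directed path from $B$ in $\mathcal G_1$ leaves $\mathbf R$, first at $D$. By Lemma 5, $A\to D\leftarrow C$ is a complex. Since $D\notin sh(A,C)$, it is a virtual *v*-structure, and then (iv) gives $D\in de_2(B)\subseteq\mathbf R$, a contradiction. Hence $de_1(B)\subseteq\mathbf R$, and symmetry gives (P3).

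**2) (P1)–(P3) imply Markov equivalence.**

Let $X$ and $Y$ be *d*-connected given $\mathbf Z$ in $\mathcal G_1$, and put $\mathbf S=\{X,Y\}\cup\mathbf Z$. Using Lemma 1, take a shortest path $\pi$ from $X$ to $Y$ in $\mathcal H_1(\mathbf S)$ that avoids $\mathbf Z$. It has no chord in $\mathcal H_1(\mathbf S)$.

By (P1), (P2) and (F3), the graphs $\mathcal H_1(\mathbf S)$ and $\mathcal H_2(\mathbf S)$ have the same extra edges, and they agree on all pairs of nodes that belong to both. So it suffices to show that $\pi$ lies in $an_2(\mathbf S)$. Lemma 1 then gives *d*-connection in $\mathcal G_2$, and the converse follows by symmetry.

Suppose it does not. Deleting the extra edges cuts $\pi$ into uncovered paths of the common skeleton. Every endpoint of such a piece is $X$, $Y$ or a node of an extra edge, and so lies in $an_2(\mathbf S)$. Apply Lemma 3(b) in $\mathcal M_2$ to a piece that meets $\mathbf V\setminus an_2(\mathbf S)$. This gives a complex on $\pi$, with ends $A,C$ and a core node $B\notin an_2(\mathbf S)$.

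Thus $\mathbf S$ misses $de_2(B)$. It also misses $sh(A,C)$, since otherwise the extra edge between $A$ and $C$ would be a chord of $\pi$. By (P3), $\mathbf S$ misses $de_1(B)$. But $B$ lies on $\pi$, and so $B\in an_1(\mathbf S)$, a contradiction.

**3) Markov equivalence implies (P1)–(P3).**

The skeletons agree by Definition 1, and (P2) follows from (F2).

Let $\pi$ be a complex of $\mathcal M_1$ with ends $A,C$ and a core node $B$. Let $\mathbf W\subseteq\mathbf V\setminus\{A,C\}$ be disjoint from $de_1(B)\cup sh(A,C)$. By Lemma 2, the set $\mathbf Z=an_1(\{A,C\}\cup\mathbf W)\setminus\{A,C\}$ separates $A$ and $C$ in $\mathcal G_1$, and so also in $\mathcal G_2$. It contains $\mathbf W$ and no node of $\pi$. By Lemma 1, $\pi$ is not a path of $\mathcal H_2(\{A,C\}\cup\mathbf Z)$. By (F3) it follows that
$$\text{some interior node of }\pi\text{ lies outside }an_2(\{A,C\}\cup\mathbf W).\tag{1}$$

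First take $\mathbf W=\emptyset$. By (1) and Lemma 3(b), $\pi$ contains a complex of $\mathcal M_2$. Symmetry and Lemma 4 give (P1). In particular the core nodes of $\pi$ all have the same descendants in $\mathcal G_2$, and $A,C\notin de_2(B)$.

Next take $\mathbf W=\{D\}$, for any $D\notin de_1(B)\cup sh(A,C)\cup\{A,C\}$. Now (1) gives $D\notin de_2(B)$. Hence $de_2(B)\subseteq de_1(B)\cup sh(A,C)$, and symmetry gives (P3).

**4) (P1)–(P3) imply rules (i)–(iv).**

The complexes and the shadows of their ends determine all the patterns in Definition 2, which gives (i)–(iii). In rule (iv), $B$ is a core node of a complex with ends $A$ and $C$, and $D\notin sh(A,C)$. So (iv) is an instance of (P3).

This proves Proposition 1, and with it Theorem 1. ∎

### A.2 Proof of Theorem 2

We need the following variant of Lemma 7 of Claassen and Mooij (2023).

**Lemma 6.** *Assume (P1). An uncovered ancestral path from $B$ in $\mathcal M_1$ that stays in $de_2(B)$ is also ancestral in $\mathcal M_2$.*

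**Proof.** Otherwise let $U\leftarrow U'$ be its first backward edge in $\mathcal M_2$. The path contains no complex, so by Lemma 3(a) all earlier edges are undirected in $\mathcal M_2$. Then $U\in an_2(B)\subseteq an_2(U')$, which contradicts the arrowhead at $U$. ∎

**1) Equivalent graphs give the same output.**

By Proposition 1, conditions (P1)–(P3) and rules (i)–(iv) hold. Part 1 therefore gives the same result for both graphs. By symmetry it remains to show that an edge that satisfies (α) or (β) in $\mathcal M_1$ also does so in $\mathcal M_2$, and has the same marks there. In both cases $D\notin sh(A,C)$.

Condition (α) carries over by (iii), and makes both $D$ and $W$ core nodes of complexes with ends $A$ and $C$. If $W\notin sh(A,C)$, then (P3), applied to $D$ and to $W$, shows that both marks agree. If $W\in sh(A,C)$, then the edge is $W\leftarrow D$ in both CMAGs, because the shadow is closed in both graphs.

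Under (β), the ancestral path from $B$ to $W$ avoids the closed set $sh(A,C)$, because $W$ does. By (P3) this path stays in $de_2(B)$, while $D\notin de_2(B)$. So $W\leftarrow D$ in $\mathcal M_2$, and by Lemma 6 the same path witnesses (β) there.

**2) Graphs with the same output are equivalent.**

The skeletons agree, and every edge oriented in $\mathcal P_1=\mathcal P_2$ has the same marks in both CMAGs. This includes the first and last edge of every complex of either, so Lemmas 3(a) and 4 give (P1). The underlinings agree too, so (i)–(iii) hold. As noted in step 1 of section A.1, these rules imply (P2).

Suppose (iv) fails. Exchanging the graphs if necessary, we have $D'\in de_1(B)\setminus de_2(B)$ for some virtual collider triple $\langle A,B,C\rangle$ and virtual *v*-structure $\langle A,D',C\rangle$. Take a shortest ancestral path from $B$ to $D'$ in $\mathcal M_1$. It is uncovered, and it avoids $sh(A,C)$ because $D'$ does. Let $D$ be its first node outside $de_2(B)$, and let $W$ be the node before it.

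By Lemma 5 with $\mathbf R=de_2(B)$, the triple $\langle A,D,C\rangle$ is a complex, and hence a virtual *v*-structure, in both CMAGs. In $\mathcal M_2$ the path from $B$ to $W$ is ancestral by Lemma 6, and $W\leftarrow D$ because $de_2(B)$ is closed. So (β) holds in $\mathcal M_2$, or (α) if $W=B$, and this edge is oriented in $\mathcal P_2$. But it has an arrowhead at $W$ in $\mathcal M_2$ and a tail at $W$ in $\mathcal M_1$, a contradiction.

Hence (iv) holds, and the graphs are Markov equivalent by Theorem 1. ∎
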